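# A Conditional Cubic Lower Bound and a Near-Quartic Planner for Anytime Motion Planning with Independent Edges and Bounded Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of Posterior Sampling for Motion Planning (PSMP) grows with the size of the roadmap. We ask for a guarantee that does not: if some planner finds a good path with $T$ edge evaluations, how many does a polynomial-time planner need? We study independent edge priors and paths of at most $\tau$ edges, with $\tau$ fixed. PSMP admits no bound in terms of $T$, and every planner that uses its FailFast validator can need $\Omega(T^\tau)$ evaluations. Our main lower bound covers all polynomial-time planners. Under the Strongish Planted Clique Hypothesis, for every $\delta>0$ there is a horizon $\tau$ at which $T^{3-\delta}$ evaluations do not suffice. We also give a polynomial-time planner that uses $\tilde O(T^4)$ evaluations on a roadmap of any size and, with probability 0.99, does at least as well as any given planner with budget $T$. Under the hypothesis, the best exponent valid for all fixed horizons therefore lies between 3 and 4.

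## I. Introduction

We study how closely an efficient anytime planner can follow the Bayes-optimal one. Hou et al. [1] cast lazy search on a roadmap as Bayesian reinforcement learning, and bound the regret of PSMP by $\tilde O(\tau\sqrt{\mathcal{SA}T})$. Here $\mathcal{SA}$ is essentially the number of edges, so the bound is the same for easy and hard priors. Suppose the prior is easy, in that a well-chosen sequence of $T$ evaluations usually uncovers a short path. Can a planner notice this in polynomial time? How many more evaluations must it spend?

We focus on independent edge priors. Posterior sampling is then trivial, and the only difficulty is deciding what to evaluate. Even so, it is not obvious that a fixed power of $T$ is enough. A planner with budget $T$ can choose among roughly $T^\tau$ combinations of evaluated edges, and one evaluation can serve many of them. The part of the roadmap where such sharing pays off may be hard to locate.

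The structure of a path limits how much sharing can be hidden. Both of our main results come from one observation:

> A missing stretch of a path has only two ends, so a planner with budget $T$ can be trying to close only $O(T^2)$ gaps between evaluated edges.

Our lower bound hides a structure in which $T$ evaluations serve all $T^2$ gaps at once. Our planner treats each gap separately, and pays one more factor of $T$ for the first edge evaluated inside it. We contribute the following, all for independent priors and a fixed horizon $\tau$.

- We define budget matching, an anytime guarantee that does not depend on roadmap size (Section III).
- We show that PSMP has no such guarantee, and that FailFast forces an exponent of at least $\tau$ (Section IV-A).
- We show that, under the Strongish Planted Clique Hypothesis, no exponent below 3 is achievable in polynomial time for all fixed horizons (Section IV-B).
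- We give a polynomial-time planner with exponent 4 for every fixed horizon (Section V).

**Table I.** Worst-case evaluations needed to match budget $T$, with independent edges and fixed $\tau$.

| Planner | Evaluations | Assumption |
|---|---|---|
| PSMP [1] | no bound in terms of $T$ | none |
| Any proposer with FailFast [1] | $\Omega(T^\tau)$ | none |
| Any polynomial-time planner | more than $T^{3-\delta}$, at some $\tau=O(1/\delta)$ | Assumption 1 |
| Peel-and-Shortcut Search (**this paper**) | $\tilde O(T^4)$ | none |

## II. Related Work

### A. Guarantees for Lazy Search

LazySP [2] evaluates only edges on the optimistic shortest path. Haghtalab et al. [3] show that, with suitable edge selectors, its cost under independent priors is worst-case optimal as a function of graph size. BiSECt [4] is compared with the optimal policy, but its ratio grows with the number of candidate paths. POMP [5] trades length against collision probability without a guaranteed rate.

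### B. Posterior Sampling

Sellke and Valiant [6] prove that Thompson sampling with independent arms makes at most twice as many mistakes as any policy. That criterion gives no credit for a nearly optimal action. Russo and Van Roy [7] show that Thompson sampling can be slow when such actions matter, and Theorem 1(a) is an instance of their observation.

### C. Sequential Testing and Hardness

Optimally testing whether two vertices of a random network are connected is NP-hard [8], and a budgeted version is #P-hard [9]. For monotone formulas with short terms, Allen et al. [10] give a ratio that depends on the smallest probability. Blanc et al. [11] approximately evaluate a Boolean function at a cost polynomial in the optimum. This does not locate a path, since connectivity is nearly constant when a path almost surely exists. We know of no earlier polynomial-time path-finding guarantee that is independent of the graph size and the probabilities and has an exponent independent of $\tau$.

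Our lower bound starts from the Densest $k$-Subgraph hardness of Manurangsi, Rubinstein and Schramm [12]. Using random labels to turn a hidden clique into a shattered set follows Manurangsi [13]. Branching processes appear in the adaptivity gaps of [14]. Our planner combines peeling, as in densest subgraph algorithms [15], with the sunflower plucking of Razborov [16] in the robust form due to Rossman [17]. Lemma 3 is a standard moment bound in the spirit of Kim and Vu [18].

## III. Budget Matching in Anytime Planning

Let $G=(V,E)$ be a directed or undirected roadmap with start $v_s$ and goal $v_g$. Parallel edges are allowed. Each edge $e$ has a known length $w(e)\ge0$ and is free, independently, with known probability $p_e>0$. A set $S$ of edges is *free* if all its edges are, which has probability $p(S)=\prod_{e\in S}p_e$. Only start–goal paths with at most $\tau$ edges are admissible. As in [1], we call $\tau$ the horizon.

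A planner evaluates distinct edges one at a time, adaptively and possibly at random. It *verifies* $S$ once it has evaluated every edge of $S$ and found it free. Let $L_t(\pi)$ be the length of the shortest admissible path verified by planner $\pi$ after $t$ evaluations. We cap this at $C_{\max}$, which is also its value if there is no such path. Let $L^*$ be the same quantity with all edges evaluated. The Bayesian regret over $n$ evaluations is

$$\mathrm{Regret}_\pi(n)=\sum_{t=1}^n \mathbb E\,[L_t(\pi)-L^*].$$

We say that a planner $\mathcal P$ *matches budget $T$ within $B$ evaluations*, with error $\varepsilon$, if every planner $\pi$, run in the same world, satisfies

$$\Pr\,[L_B(\mathcal P)>L_T(\pi)]\le\varepsilon .$$

The benchmark $\pi$ may use unlimited computation. Matching implies

$$\mathbb E\,L_B(\mathcal P)\le\min_\pi\mathbb E\,L_T(\pi)+\varepsilon C_{\max}.\tag{1}$$

Our planner achieves matching. For small $\varepsilon$ and large $C_{\max}$, our lower bounds rule out even (1).

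## IV. Lower Bounds

### A. Experienced Lazy Path Search

In the framework of [1], a proposer suggests a path. FailFast then evaluates its edges in increasing order of $p_e$ until one is blocked. PSMP proposes the shortest path in a world drawn from the posterior.

**Theorem 1.** *(a) For every $n$ there is a roadmap with $\tau=1$ on which one evaluation finds a path with probability 0.99, while PSMP needs $\Omega(\sqrt n)$ evaluations to find one with probability 1/2.*

*(b) For every fixed $\tau$ and arbitrarily large $T$, there is a roadmap on which $T$ evaluations find a path with probability at least 0.99, while every proposer combined with FailFast needs $\Omega(T^\tau)$ to find one with probability 1/2.*

*Proof.* (a) Join $v_s$ to $v_g$ by $n$ edges of length 1 and probability $n^{-1/2}$, and by one edge of length 2 and probability 0.99. While half of the short edges are unevaluated, a sampled world contains a free short edge except with probability $e^{-\sqrt n/2}$. So $B\le n/2$ evaluations succeed with probability at most $B(n^{-1/2}+e^{-\sqrt n/2})$.

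(b) Take a tree of depth $\tau$ and branching factor $c=\lceil b\ln(100\tau)\rceil$, rooted at $v_s$, with all leaves identified with $v_g$. Edges at depth $j$ have probability $p_j$, where $2/b\ge p_1>\dots>p_\tau\ge1/b$. Descending from the root along free edges succeeds with probability at least 0.99 within $T=\tau c$ evaluations.

FailFast evaluates an edge at depth $j<\tau$ only after finding one of its child edges free. Let $n_j$ be the expected number of depth-$j$ edges among the first $B$ evaluations. Then $n_j\le p_{j+1}n_{j+1}$. The success probability is therefore at most $p_1n_1\le(2/b)^\tau B$. ∎

### B. All Polynomial-Time Planners

We now allow any proposer, any validator and any polynomial-time preprocessing of the prior.

**Assumption 1.** *No randomized algorithm running in time $f(k)\,n^{O(1)}$, for any function $f$, approximates Densest $k$-Subgraph within a factor $o(k)$ on $n$-vertex graphs that contain a $k$-clique.*

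Densest $k$-Subgraph asks for $k$ vertices spanning the most edges. By [12, Theorem 2], Assumption 1 follows from the Strongish Planted Clique Hypothesis. The hypothesis states that, for some $\gamma\in(0,1/2)$, no randomized $n^{o(\log n)}$-time algorithm distinguishes $G(n,1/2)$ from the same graph with a planted clique of size $\lceil n^\gamma\rceil$.

**Theorem 2.** *Under Assumption 1, for every $\delta\in(0,1)$ there is a horizon $\tau=O(1/\delta)$ with the following property. Let $\mathcal P$ be any planner that is given $T$ and runs in time $f(T)\,|E|^{O(1)}$. For arbitrarily large $T$, there is a roadmap with unit lengths and independent edges on which*

1. *some planner finds a path within $T$ evaluations with probability at least $1-T^{-3}$;*
2. *$\mathcal P$ finds a path within $T^{3-\delta}$ evaluations with probability at most 0.01.*

To read this as a regret bound, let $\Delta=C_{\max}-\tau>0$ and $n=\lfloor T^{3-\delta}\rfloor$. The Bayes-optimal regret over $n$ evaluations is at most $(T+1)\Delta$, while the regret of $\mathcal P$ is at least $0.98\,n\Delta$.

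The roadmap is built from a graph $H$ and a large integer $b$. Set

$$q=\lceil13/\delta\rceil,\qquad M=b^q,\qquad r=7q,\qquad N=b^r=M^7,\qquad \tau=2r+3.$$

- **Trees.** Each vertex $v$ of $H$ has a *start tree* rooted at $v_s$ and a *goal tree* rooted at $v_g$. Both are complete $b$-ary trees of depth $r$, with leaves numbered $1,\dots,N$. Tree edges have probability $1/b$. A leaf is *live* if its path to the root is free, which has probability $1/N$.
- **Hubs.** Each vertex $z$ of $H$ has a *hub*, with a middle edge from $z^-$ to $z^+$. For each neighbor $v$ of $z$, draw labels $\alpha(v,z)$ and $\beta(v,z)$ independently and uniformly from $\{1,\dots,N\}$. An entry edge joins leaf $\alpha(v,z)$ of the start tree of $v$ to $z^-$. An exit edge joins $z^+$ to leaf $\beta(v,z)$ of the goal tree of $v$. All three kinds of hub edge have probability $1/M$.

The labels are part of the roadmap and are known to every planner. The roadmap is layered, so an admissible path crosses one start tree, one hub and one goal tree, whether or not edges are directed.

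A planner that knows a large clique first finds about $M$ live leaves on each side. The clique then offers hubs attached to all of these leaves, and about $M$ more evaluations suffice. A planner that cannot find a dense subgraph gets only hubs attached to a few known live leaves. Each of those succeeds with probability about $M^{-3}$. Appendix A gives the proof.

## V. Peel-and-Shortcut Search

Our planner sorts partial paths into three kinds. It discards those that no planner with budget $T$ is likely to verify. It replaces by shortcuts those that are so plentiful that one can almost surely be found on demand. The rest are few enough to search exhaustively.

Fix $T\ge2$ and $\varepsilon\in(0,1/2]$. For a sufficiently large absolute constant $c$, set

$$k=\lceil c\,\tau^4\log(T/\varepsilon)\rceil,\qquad R=32\tau^4k,\qquad \Lambda=2(k\tau+1)^\tau,$$

$$Z=\tau2^{\tau+4}R^{2\tau},\qquad \lambda=\frac{\varepsilon}{8\tau2^\tau\Lambda T^4},\qquad B_0=\frac{\tau4^\tau\Lambda Z}{\lambda}.$$

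### A. Peeling

Let $\mathcal F$ be a family of edge sets, each of size at most $\tau$. Define

$$\mu_{\mathcal F}(I)=\sum_{S\in\mathcal F:\,S\supseteq I}p(S\setminus I),\qquad \|\mathcal F\|=\max_I\mu_{\mathcal F}(I).$$

We call $\mathcal F$ *sparse* if $\mu_{\mathcal F}(I)\le R^{\tau-|I|}$ whenever $|I|\le\tau$.

A pair $(I,e)$ with $e\notin I$ is a *rule* of $\mathcal F$ if $p_e\,\mu_{\mathcal F}(I\cup\{e\})\ge\lambda$. A rule says that $e$ is worth evaluating once $I$ is known to be free. A set is *reachable* if its edges can be ordered so that each edge $e$ has a rule $(I,e)$ with $I$ among the earlier edges.

The family is *self-supporting* if all its members are reachable. Enlarging a family preserves its rules, so a union of self-supporting families is self-supporting. We obtain $\mathrm{core}(\mathcal F)$ by deleting unreachable members one at a time, recomputing the rules after each deletion.

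The procedure $\mathrm{Search}(\mathcal F,C)$ first marks the edges of $C$ without evaluating them. While some rule $(I,e)$ has $I$ marked and $e$ neither marked nor examined, it evaluates $e$ and marks it if it is free. It aborts rather than exceed $B_0$ evaluations. Results cached from earlier calls count toward this limit, so its behavior depends only on the world.

### B. Shortcuts

A *type* $\theta=(u,v,h)$ consists of two vertices and a hop count $h\le\tau$. We maintain a table $d(\theta)$, initially infinite. A finite entry is a *shortcut* from $u$ to $v$ with $h$ hops and length $d(\theta)$.

A *sketch* of type $(u,v,h)$ is a walk from $u$ to $v$, made of shortcuts and distinct real edges, with $h$ hops in total. Its *support* is its set of real edges. A sketch is *reduced* if every contiguous piece that contains a real edge is strictly shorter than the table entry for the type of that piece.

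Let $\mathcal R(\theta)$ be the family of supports of reduced sketches of type $\theta$. With each support we store a shortest such sketch.

We build families $\mathcal K(\theta)\subseteq\mathcal R(\theta)$ in order of hop count. They are empty for $h=0$, and we write $\mathcal K^+=\mathcal K\cup\{\emptyset\}$. For $\theta=(u,v,h)$ and an edge $m$, let $\mathcal F(\theta,m)$ consist of the members of $\mathcal R(\theta)$ that are disjoint unions

$$S_1\cup\{m\}\cup S_2,\qquad S_1\in\mathcal K^+(u,x,i),\quad S_2\in\mathcal K^+(y,v,h-1-i),$$

where $m$ leads from $x$ to $y$ and $0\le i<h$. We form $\mathcal K(\theta)$ by adding the cores of these families one at a time.

If the current union $\mathcal U$ stops being sparse, we *create a shortcut*:

1. Take an inclusion-maximal set $C$ with $\mu_{\mathcal U}(C)>R^{\tau-|C|}$.
2. For each $S\in\mathcal U$ with $S\supsetneq C$, remove the edges of $C$ from its stored sketch. Choose one remaining piece that contains a real edge.
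3. Group the sets $S$ by the type of the chosen piece. Let $\mathcal G$, with type $\theta'$, be the group that maximizes $\sum_{S\in\mathcal G}p(S\setminus C)$.
4. Set $d(\theta')$ to the largest length of a chosen piece in $\mathcal G$.

The shortcut's *recipe* records $\mathcal U$, $C$, $\mathcal G$, the chosen pieces, and the current recipes of the shortcuts inside them.

To *expand* the shortcut, we run $\mathrm{Search}(\mathcal U,C)$, take a fully marked $S\in\mathcal G$, and substitute its chosen piece. The real edges of that piece lie outside $C$, so they have been verified.

### C. The Planner

**Algorithm 1: Peel-and-Shortcut Search**

```
Offline (no evaluations)
1  d ← ∞
2  for each type θ, in order of hop count:
3      K(θ) ← empty family
4      for each edge m:
5          K(θ) ← K(θ) ∪ core(F(θ, m))
6          if K(θ) is not sparse: create a shortcut, restart at line 2
Online
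7  for h = 1, …, τ: Search(K(v_s, v_g, h), ∅)
8  take the shortest stored start–goal sketch whose support
   is empty or is a member found free in line 7
9  expand its shortcuts recursively and emit the result
```

**Theorem 3.** *For independent edges and horizon $\tau$, Algorithm 1 uses $|E|^{O(\tau)}$ arithmetic operations. It matches budget $T$, with error $\varepsilon$, within*

$$\frac{T^4}{\varepsilon}\,\big(\tau\log(T/\varepsilon)\big)^{O(\tau)}$$

*evaluations.*

The number of evaluations does not depend on the size of the roadmap, its lengths or its probabilities. The proof splits the benchmark's path recursively at the earliest evaluated edge and shows that each piece survives peeling. Appendix B gives the details.

For anytime use, we run Algorithm 1 with $T=2,4,8,\dots$ until $T\ge|E|$. The costs grow geometrically, so this single planner satisfies the bound of Theorem 3 for every $T$.

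## VI. Discussion and Future Work

For independent edges and a fixed horizon, the dependence on roadmap size in [1] can be replaced by a polynomial dependence on the optimal budget. An exponent independent of the horizon requires giving up FailFast. Under Assumption 1, that exponent is at least 3.

We have not closed the gap between 3 and 4. The fourth factor of $T$ arises because Algorithm 1 peels each family $\mathcal F(\theta,m)$ separately, which ignores evaluations shared between different first edges $m$.

Two restrictions remain. The planner's costs are exponential in $\tau$, so it is not a practical replacement for PSMP on long paths. Also, the hard roadmaps of Theorem 2 are exponentially large in a power of $T$. A smaller exponent may therefore be possible if factors of $\log|E|$ are allowed.

## Appendix

### A. Proof of Theorem 2

Throughout, $b$ is large in terms of $\delta$. Set

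$$T=3b^3M,\qquad B=M^3/b^3,\qquad P=N^{2bM},\qquad K(b)=bM\big(1+P\lceil\ln(b^2MP)\rceil\big).$$

Since $\delta q\ge13$, we have $T^{3-\delta}\le27\,b^{3q-4}\le B$.

**Lemma 1.** *If $H$ contains a $K(b)$-clique, then with probability at least $1-1/b$ over the labels, the roadmap satisfies item 1 of Theorem 2.*

*Proof.* Fix a set $V_0$ of $bM$ clique vertices, and split the rest of the clique into $bM$ equal groups. The *pattern* of a remaining vertex $z$ is $(\alpha(v,z),\beta(v,z))_{v\in V_0}$, which is uniform over $P$ values. A given pattern is missing from a given group with probability at most $1/(b^2MP)$. So, with probability at least $1-1/b$, every pattern belongs to at least $bM$ hubs. Assume this holds, and plan in three steps.

First, explore each of the $2bM$ trees of $V_0$ from its root, evaluating the child edges of every vertex reached. Abandon a tree after $b^2$ evaluations. A full exploration takes $rb$ evaluations in expectation. The number $Y$ of live leaves is generation $r$ of a critical branching process with offspring variance below 1, so $\mathbb EY=1$ and $\mathbb EY^2\le r+1$. By the second moment method and Markov's inequality, a tree yields a live leaf with probability at least

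$$\frac1{r+1}-\frac rb\ge\frac1{2r+2}.$$

By a Chernoff bound, at least $bM/(4r+4)$ trees on each side yield one, except with probability $e^{-\Omega(b)}$. Select one live leaf from each such tree.

Second, take $bM$ hubs whose pattern agrees with all selected leaves, and evaluate their middle edges. One is free except with probability $e^{-b}$.

Third, evaluate the edges joining that hub to the selected leaves. Some entry edge and some exit edge are free, except with probability $2e^{-b/(4r+4)}$.

This uses at most $2b^3M+3bM\le T$ evaluations and fails with probability $e^{-\Omega(b)}\le T^{-3}$. ∎

Now consider any planner. A vertex $v$ of $H$ is *touched* when an edge of either of its trees is first evaluated. A hub is *opened* when one of its edges is first evaluated. A vertex $z$ is *crowded* once $b$ of its neighbors are touched.

**Lemma 2.** *Fix any $H$, any labels and any planner making at most $B$ evaluations. The probability that it verifies an admissible path and ends with fewer than $B$ crowded vertices is at most $5/b$.*

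*Proof.* Let $v$ be a touched neighbor of $z$. Call the pair $(v,z)$ *late* if, just before $v$ is touched, $z$ is crowded or its hub is opened. Otherwise call it *early*. A verified path through hub $z$ uses two pairs, $(v,z)$ on the start side and $(v',z)$ on the goal side.

Suppose $v$ is touched while fewer than $B$ vertices are crowded. It forms at most $2B$ late pairs, and these are determined before either of its trees is examined. For each pair, one of the two labeled leaves is live with conditional probability at most $2/N$. At most $B$ vertices are touched. So paths using a late pair contribute probability at most $4B^2/N\le4/M$.

Each $z$ has at most $b$ early pairs, all determined before its hub is opened. At that moment no edge of the hub has been evaluated. A path using two early pairs needs the middle edge, one of at most $b$ entry edges and one of at most $b$ exit edges to be free. This has conditional probability at most $b^2/M^3$. At most $B$ hubs are opened, so these paths contribute at most $Bb^2/M^3=1/b$. ∎

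*Proof of Theorem 2.* Suppose that for all large $T$, the planner $\mathcal P$ violates item 2 on every roadmap satisfying item 1. Given $H$ with a $K(b)$-clique, build the roadmap, sample a world, and simulate $\mathcal P$ for $B$ evaluations. By Lemmas 1 and 2, at least $B$ vertices become crowded with probability at least

$$0.01(1-1/b)-5/b\ge0.005.$$

Take $B$ crowded vertices together with all touched vertices. This set has at most $2B$ vertices and spans at least $bB/2$ edges of $H$. We can check whether an attempt succeeded, so repetition makes failure as unlikely as we wish.

Now take a graph with a $k$-clique, for large $k$. Let $b$ be the largest integer with $2K(b)\le k$. Then $k\ge4B$, and $b\to\infty$ as $k\to\infty$. Find a set as above and delete it, $\lfloor k/(4B)\rfloor$ times in all. At most $k/2$ vertices are deleted, so a $K(b)$-clique remains in every round.

The deleted sets together span at least $bk/16$ edges. Padding their union to $k$ vertices gives an approximation within a factor $8k/b=o(k)$. The roadmaps have $b^{O(q)}|V(H)|^2$ edges, so the running time is a function of $k$ times a fixed polynomial. This contradicts Assumption 1. ∎

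### B. Proof of Theorem 3

We use the parameters of Section V.

**Lemma 3.** *Let $X=\sum_jc_j\mathbf 1[Q_j\text{ is free}]$, with $c_j\ge0$ and $|Q_j|\le\tau$. Suppose that $\sum_{j:\,Q_j\supseteq I}c_j\,p(Q_j\setminus I)\le\kappa$ for every $I$. Then*

$$\mathbb E\big[X\,\mathbf 1[X>\Lambda\kappa]\big]\le2^{-k}\,\mathbb EX\qquad\text{and}\qquad\Pr[X>\Lambda\kappa]\le2^{-k}.$$

*Proof.* Let $U$ be a set of at most $k\tau$ edges. Grouping terms by $I=Q_j\cap U$ gives

$$\sum_jc_j\,p(Q_j\setminus U)\le(k\tau+1)^\tau\kappa=\Lambda\kappa/2.$$

Expand $X^{k+1}$ and apply this bound to each of the last $k$ factors, with $U$ the union of the preceding sets. We get $\mathbb EX^{k+1}\le(\Lambda\kappa/2)^k\,\mathbb EX$, which gives the first claim. The second follows because $\mathbb EX\le\kappa$. ∎

**Lemma 4 (peeled sets are hard to verify).** *A planner making at most $T$ evaluations verifies a member of $\mathcal F\setminus\mathrm{core}(\mathcal F)$ with probability at most $2^\tau\big(\Lambda\lambda T+\tau2^{-k}\|\mathcal F\|\big)$.*

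*Proof.* Consider the family just before $S$ is deleted. Starting from $\emptyset$, keep adding edges of $S$ as its rules allow. This stops at a set $A(S)\subsetneq S$. At that time there is no rule $(I,e)$ with $I\subseteq A(S)$ and $e\in S\setminus A(S)$. For each edge $e$, define

$$X_e=\sum_{\substack{S\text{ deleted}\\ e\in S\setminus A(S)}}\ \sum_{Q\subseteq A(S)}p(S\setminus Q)\,\mathbf 1[Q\text{ is free}].$$

We claim that Lemma 3 applies with $\kappa=2^\tau\lambda$. For a given $I$, the sum in its hypothesis is at most $2^\tau\sum_Sp(S\setminus I)$, taken over deleted $S$ with $I\subseteq A(S)$ and $e\in S\setminus A(S)$. All these sets contain $I\cup\{e\}$. All were present just before the first of them was deleted, and $(I,e)$ was not a rule then. Hence $\sum_Sp(S\setminus I)<\lambda$.

Let $e_t$ be the edge evaluated at step $t$. To verify a deleted set $S$, the planner must at some step evaluate its first edge of $S\setminus A(S)$. The previously evaluated part of $S$ is then a free set $Q\subseteq A(S)$. The rest of $S$ is free with conditional probability $p(S\setminus Q)$. So the probability in question is at most

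$$\mathbb E\sum_{t\le T}X_{e_t}\le T\Lambda\kappa+\sum_e\mathbb E\big[X_e\mathbf 1[X_e>\Lambda\kappa]\big]\le T\Lambda\kappa+2^{-k}\sum_e\mathbb EX_e .$$

Finally, $\sum_e\mathbb EX_e\le\tau2^\tau\mu_{\mathcal F}(\emptyset)$. ∎

**Lemma 5 (the remaining sets are cheap to search).** *Let $\mathcal F$ be self-supporting with $\|\mathcal F\|\le Z$, and let $|C|\le\tau$. Then $\mathrm{Search}(\mathcal F,C)$ aborts with probability at most $2^{-k}$. If it does not abort, it fully marks every $S\in\mathcal F$ with $S\setminus C$ free. Moreover,*

$$|\mathcal F\cup\{\emptyset\}|\le D:=(1+\tau2^\tau Z/\lambda)^\tau.$$

*Proof.* The marking claim follows by induction along an ordering that makes $S$ reachable.

The number of evaluations is at most $X=\sum_{\text{rules }(I,e)}\mathbf 1[I\setminus C\text{ is free}]$. For any set $J$, the definition of a rule gives

$$\sum_{\text{rules }(I,e):\,I\supseteq J}p(I\setminus J)\le\frac1\lambda\sum_{\substack{(I,e):\,I\supseteq J\\ e\notin I}}\ \sum_{\substack{S\in\mathcal F\\ S\supseteq I\cup\{e\}}}p(S\setminus J)\le\frac{\tau2^\tau Z}{\lambda}.$$

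To check the hypothesis of Lemma 3 at a set $J_0$ disjoint from $C$, group the rules by $C'=I\cap C$ and apply this bound with $J=J_0\cup C'$. For other $J_0$ the sum is empty. This gives $\kappa=\tau4^\tau Z/\lambda$, and $\Lambda\kappa=B_0$.

For the size bound, note that $\sum_{e\notin I}p_e\,\mu_{\mathcal F}(I\cup\{e\})\le\tau Z$. So each $I$ has at most $\tau Z/\lambda$ rules. Every prefix of a valid ordering therefore has at most $\tau2^\tau Z/\lambda$ extensions. ∎

**Lemma 6 (shortcuts are reliable).** *The offline phase ends after $|E|^{O(\tau)}$ operations. Every family $\mathcal F(\theta,m)$ and every union formed in line 5 has norm at most $Z$. For each recipe, the probability that its search aborts or fully marks no member of $\mathcal G$ is at most $2^{1-k}$.*

*Proof.* When $\theta$ is processed, all families with fewer hops are sparse, so their $\mathcal K^+$ have norm at most $2R^\tau$. To bound $\mu_{\mathcal F(\theta,m)}(I)$, sum over the orientation of $m$, the value of $i$, and the division of $I\setminus\{m\}$ between $S_1$ and $S_2$. This gives

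$$\|\mathcal F(\theta,m)\|\le2\tau\cdot2^\tau(2R^\tau)^2=Z/2.$$

Line 5 adds one core to a sparse union of cores. The result is self-supporting and has norm at most $Z$.

The chosen pieces come from reduced sketches, so creating a shortcut strictly decreases $d(\theta')$. By induction, every finite entry with $h$ hops is a sum of $h$ edge lengths. There are thus at most $\tau|V|^2|E|^\tau$ restarts. Each pass can enumerate all sketches and rules in $|E|^{O(\tau)}$ operations.

Now consider a recipe, and write $\rho=R^{\tau-|C|}$. A set of size $\tau$ has $\mu_{\mathcal U}\le1$, so $|C|<\tau$ and $\rho\ge2$. The members strictly containing $C$ contribute more than $\rho-1\ge\rho/2$ to $\mu_{\mathcal U}(C)$. The ends of their chosen pieces lie among at most $2\tau$ vertices, so there are at most $4\tau^3$ groups. Hence

$$\nu:=\sum_{S\in\mathcal G}p(S\setminus C)\ge\frac{\rho}{8\tau^3}.$$

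By Janson's inequality [19, Theorem 2.14], the probability that no set $S\setminus C$ with $S\in\mathcal G$ is free is at most $\exp(-\nu^2/(2\Gamma))$. Here $\Gamma$ sums $p((S\cup S')\setminus C)$ over ordered pairs in $\mathcal G$ that intersect outside $C$, including $S=S'$. By the maximality of $C$,

$$\Gamma\le\sum_{S\in\mathcal G}p(S\setminus C)\sum_{\emptyset\ne I\subseteq S\setminus C}\mu_{\mathcal U}(C\cup I)\le\nu\rho\big((1+1/R)^\tau-1\big)\le\frac{2\tau\nu\rho}{R}.$$

So $\nu^2/(2\Gamma)\ge R/(32\tau^4)=k$. Lemma 5 adds a probability of at most $2^{-k}$ for aborting. ∎

*Proof of Theorem 3.* The families $\mathcal F$, $\mathcal K$ and $\mathcal R$ below are those of the final offline pass.

*Cost.* Each expansion preserves the hop count, adds a real edge and does not increase the length. So there are at most $\tau$ expansions. Together with line 7, they use at most $2\tau B_0$ evaluations, which is the stated bound. If they all succeed, the result is a verified walk containing an admissible path no longer than the sketch of line 8.

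*Failure of our planner.* By Lemma 5, line 8 chooses among at most $\tau D$ sketches, each with at most $\tau$ shortcuts. Each recipe refers to at most $\tau D$ recipes, all with fewer hops. So there is a fixed collection of at most $\tau^2(\tau D)^\tau$ recipes that could ever be invoked. The failure of a recipe is an event determined by the world, so a union bound covers any adaptive choice among them. Some search or expansion fails with probability at most

$$2^{-k}\big(\tau+2\tau^2(\tau D)^\tau\big).\tag{2}$$

*Luck of the benchmark.* Let $\pi$ evaluate $e_1,\dots,e_T$. Call $\pi$ *lucky* if there are a step $t$ and a type $\theta=(u,v,h)$ such that:

- each of $u,v$ is $v_s$, $v_g$ or an endpoint of one of $e_1,\dots,e_{t-1}$;
- the evaluations $e_t,\dots,e_T$ alone verify a member of $\mathcal F(\theta,e_t)\setminus\mathrm{core}(\mathcal F(\theta,e_t))$.

Condition on the random bits of $\pi$ and its first $t-1$ evaluations. This fixes $e_t$ and leaves at most $4\tau T^2$ types. The remaining evaluations form a planner acting on edges that still follow the prior. By Lemmas 4 and 6, $\pi$ is lucky with probability at most

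$$4\tau T^3\cdot2^\tau\big(\Lambda\lambda T+\tau2^{-k}Z\big)=\frac\varepsilon2+2^{-k}\cdot4\tau^22^\tau T^3Z.\tag{3}$$

*Comparison.* Suppose $\pi$ is not lucky and verifies an admissible path $\xi$ with $h$ edges. Starting from $\xi$, repeatedly take a piece that contains a real edge and is at least as long as its table entry, and replace it by that shortcut. This ends with a reduced sketch $\sigma$ of type $(v_s,v_g,h)$. It is no longer than $\xi$, and $\pi$ has verified its support.

Call a contiguous piece of $\sigma$ a *gap* if, on each side, it is bounded by an end of $\sigma$ or by a real edge evaluated before every real edge of the piece. We claim that the support of a gap of type $\theta$ lies in $\mathcal K^+(\theta)$.

We induct on hop count. The claim is clear for empty supports. Otherwise, let $m=e_t$ be the earliest evaluated real edge of the gap. The pieces on either side of $m$ are gaps with fewer hops, and the gap itself is reduced. So its support lies in $\mathcal F(\theta,m)$. Its ends satisfy the first condition of luck, and its real edges were all evaluated at step $t$ or later. Since $\pi$ is not lucky, the support lies in the core, and hence in $\mathcal K(\theta)$.

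The whole of $\sigma$ is a gap, so its support is a free member of $\mathcal K^+(v_s,v_g,h)$. Unless our planner fails, line 8 selects a sketch no longer than $\sigma$, and line 9 yields a path no longer than $\xi$.

It remains to add (2) and (3). The coefficients of $2^{-k}$ have logarithm $O\big(\tau^3\log(k\tau)+\tau^2\log(T/\varepsilon)\big)$. For a sufficiently large constant $c$ in the definition of $k$, these terms total at most $\varepsilon/2$. The error is therefore at most $\varepsilon$. ∎
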